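# What Stochastic Descent Samples in a Single-Qubit Control Landscape: A Deterministic Flow and a Critical Exponent Equal to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bang-bang control phase diagrams are measured with Stochastic Descent (SD), but interpreted with a flat measure over optimal protocols. Here we ask what SD actually samples, and answer the question for the single-qubit problem of Beato, Patil and Bukov, with a uniformly random start and infinitely many time steps. For durations $T_c<T<\pi$, we prove that SD follows a unique deterministic flow until the infidelity vanishes. Just beyond the quantum speed limit, the order parameter leaves its subcritical branch at a rate bounded above and below by multiples of $T-T_{\rm QSL}$. Its critical exponent is therefore exactly $1$, whereas a fractional value was expected. For $2\pi/\sqrt5\le T<\pi$ we obtain the order parameter in closed form and show that SD returns an exponentially atypical part of the near-optimal protocols. The duration $2\pi/\sqrt5$ is a further non-analytic point.

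## I. Introduction

The difficulty of steering a quantum system is encoded in its control landscape, the infidelity regarded as a functional of the protocol. As the protocol duration $T$ grows, the minima of this landscape reorganize at sharp control landscape phase transitions [1–4]. For bang-bang protocols, these are detected by an Edwards–Anderson-type order parameter $q_{\rm BB}(T)$, computed from independent runs of Stochastic Descent (SD).

Beato, Patil and Bukov [1] developed an analytical theory of these transitions. At the quantum speed limit they write $\Delta q_{\rm BB}\sim(T-T_{\rm QSL})^\zeta$. An approximate evaluation of a flat average over optimal protocols gives them $\zeta\in[0,1/2]$, and their SD data give $\zeta\approx0.7$. They conclude that a cusp with a fractional exponent is universal. This comparison treats SD as a sampler of the flat measure. However, SD is a zero-temperature quench, and the distribution of its output does not seem to have been studied analytically.

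The closest mathematical results concern finite-dimensional problems. Markov chains with discontinuous drift approach differential inclusions [5,6]. The inclusion relevant here is known as best-response dynamics [7] or the Frank–Wolfe flow [8], and its optimality gap decays exponentially for convex problems [9]. These results do not determine $q_{\rm BB}$. The landscape is nonconvex and infinite-dimensional, and on a singular arc a small gap gives no control over oscillations of the protocol, to which $q_{\rm BB}$ is sensitive.

In this work, we determine the behavior of SD for the single-qubit problem of Ref. [1], in the limit of infinitely many time steps.

First, for $T_c<T<\pi$, we show that the limiting flow is unique until the infidelity vanishes. It also gives the site-by-site averages that enter $q_{\rm BB}$.

Second, we prove that $\zeta=1$. The main step is to control the boundary layer at the junction between the bang and the singular arc.

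Third, we solve the flow for $2\pi/\sqrt5\le T<\pi$. This reveals a new non-analytic point and shows that, in this range, SD does not sample the flat measure.

Section II introduces the model and states the results. Section III derives the flow, Sec. IV treats the quantum speed limit, and Sec. V treats longer durations. We conclude in Sec. VI. Four technical steps are proved in the appendices.

## II. Model and main results

### A. Single-qubit control landscape

Let $H=-S^z+h\,s(t)S^x$, with $h=\sqrt5$ and $|s|\le1$. This is the model of Ref. [1], up to the irrelevant sign of $s$. The Bloch vector $\vec n=(x,y,z)$ obeys

$$x'=y,\qquad y'=-x-hsz,\qquad z'=hsy. \tag{1}$$

It starts at $(\cos\alpha,0,\sin\alpha)$, where $\tan\alpha=1/2$. The target is $\vec n_*=(-\cos\alpha,0,\sin\alpha)$, and the infidelity is $I=[1-\vec n(T)\cdot\vec n_*]/2$. For a constant field $hs=g$,

$$x=\frac{g(2g-1)+(2+g)\cos\omega t}{\sqrt5\,\omega^2},\qquad z=gx+\frac{1-2g}{\sqrt5},\qquad \omega^2=1+g^2. \tag{2}$$

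For $s\equiv1$, $z$ first vanishes at $t_c\simeq0.48805$. The known transitions [1,2,10] lie at $T_c=2t_c$ and $T_{\rm QSL}=T_c+2\arcsin[(2\sqrt5-1)/5]\simeq2.511$. We set $T_1=2\pi/\sqrt5\simeq2.810$ and $\ell=T/2$.

A protocol $m$ is *symmetric* if $m(T-t)=-m(t)$, and we then identify it with its restriction to $[0,\ell]$. An example is the bang-singular protocol $m_*=\mathbb 1_{[0,t_c]}$.

We write $[u]_p$ for the $L^p$ norm of the primitive $\int_0^tu$. *Weak* convergence of bounded protocols means convergence in $[\cdot]_\infty$. The set $|m|\le1$ is weakly compact, and solutions of Eq. (1) are weakly continuous in $m$, uniformly in $t$.

### B. Stochastic Descent

A bang-bang protocol consists of $N$ steps $s_i=\pm1$ of length $\delta=T/N$. SD starts from independent uniform signs. It repeatedly picks a uniformly random site and flips it if this lowers $I$ [1,3]. We let each site be picked at rate one in an algorithmic time $\tau$, and define

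$$q_N(T,\tau)=1-\frac1N\sum_i\big(\mathbb E\,s_i(\tau)\big)^2 .$$

The quantity measured in Ref. [1] is $q_N(T,\infty)$. With a dot denoting $\partial_\tau$, the limiting flow will be

$$\dot m=\sigma-m,\qquad m|_{\tau=0}=0,\qquad |\sigma|\le1,\qquad \sigma=-\operatorname{sgn}\frac{\delta I}{\delta m(t)}\ \text{ wherever }\frac{\delta I}{\delta m(t)}\ne0. \tag{3}$$

**Theorem 1.** Let $T_c<T<\pi$. Equation (3) has a unique solution up to the first time $\tau_*$ at which $I=0$. This time is finite exactly when $T>T_{\rm QSL}$. For each $\tau<\tau_*$, as $N\to\infty$, $s(\tau)\to m(\tau)$ weakly in probability and $q_N(T,\tau)\to1-T^{-1}\int_0^Tm^2dt$.

**Theorem 2.** For $T_c<T<\pi$ the limit $q_{\rm SD}(T)=\lim_{\tau\uparrow\tau_*}\lim_{N\to\infty}q_N(T,\tau)$ exists, and there are $c,C,\epsilon>0$ such that the following hold.

(a) For $T\le T_{\rm QSL}$, $q_{\rm SD}=1-T_c/T$.

(b) For $0<\Delta T=T-T_{\rm QSL}<\epsilon$,

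$$c\,\Delta T\le q_{\rm SD}(T)-(1-T_c/T)\le C\,\Delta T. \tag{4}$$

(c) On $[T_1,\pi)$, the curve is given parametrically by

$$q_{\rm SD}=1-\frac{g^2}5,\qquad T=\frac{2}{\sqrt{1+g^2}}\arccos\frac{g(1-2g)}{2+g},\qquad 0<g\le\frac12. \tag{5}$$

The function $q_{\rm SD}$ is not analytic at $T_1$, where it equals $19/20$.

(d) For $T\in(T_{\rm QSL},T_{\rm QSL}+\epsilon)\cup(T_1-\epsilon,\pi)$, running SD to termination first gives the same limit: $q_N(T,\infty)\to q_{\rm SD}(T)$.

**Corollary 3.** For $T_1\le T<\pi$ there are a weakly open set $\mathcal U$ and $c>0$ with two properties. The output of SD lies in $\mathcal U$ with probability tending to one. For every fixed $\varepsilon>0$ and all large $N$, $\mathcal U$ contains at most a fraction $e^{-cN}$ of the bang-bang protocols with $I<\varepsilon$.

## III. Stochastic Descent as a deterministic flow

### A. Gradient and Hessian

Let $\tilde n$ solve Eq. (1) with $\tilde n(T)=-\vec n_*$. The angle $d$ between $\vec n$ and $\tilde n$ is independent of $t$, and $I=\cos^2(d/2)$. For $0<d<\pi$, the vectors

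$$\vec n,\qquad \vec n_\perp=(\tilde n-\vec n\cos d)/\sin d,\qquad \vec n_\perp\times\vec n$$

are orthonormal solutions of Eq. (1). Their first components trace a unit-speed spherical curve

$$\vec e=(x,a,\phi)=(\rho\cos\lambda,\rho\sin\lambda,\phi).$$

The third vector is $(\phi,\phi',-\kappa)$, with $\kappa=xa'-ax'=\rho^2\lambda'$. Hence

$$\phi''=-\phi+hm\kappa,\qquad\kappa'=-hm\phi',\qquad\phi^2+\phi'^2+\kappa^2=1. \tag{6}$$

Where $\kappa>0$, the angle $\psi=\arctan(\phi'/\kappa)$ satisfies

$$hm=\psi'+\phi\lambda'. \tag{7}$$

In this frame, a variation of $m(t)$ is a rotation about $\vec e(t)$. Differentiating $\cos d$ twice gives, for $t_1<t_2$,

$$\frac{\delta d}{\delta m(t)}=h\phi,\qquad J(t_1,t_2):=-\frac{\delta^2d}{\delta m(t_1)\delta m(t_2)}=h^2a(t_1)\,[x(t_2)-a(t_2)\cot d]. \tag{8}$$

We denote functional derivatives by $\partial^k$. Suppose $u$ is supported in an interval $[t_-,t_+]$ on which $a>0$, and let $V=a^{-1}\int_{t_-}^tau$. Since $(x/a)'=-\kappa/a^2$,

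$$-\partial^2d[u,u]=h^2\int_{t_-}^{t_+}\kappa V^2dt+h^2\,a\,(x-a\cot d)V^2\big|_{t_+}. \tag{9}$$

The function $V$ and the primitive of $u$ are related by an invertible Volterra transformation, so their norms are equivalent.

Next, write $\vec n=(\cos r,-\sin r\cos\chi,\sin r\sin\chi)$. Then

$$r'=\cos\chi,\qquad\chi'=-hm-\cot r\sin\chi,\qquad r(0)=\alpha,\quad\chi(0)=\pi/2. \tag{10}$$

Put $R=r(\ell)$. For symmetric $m$ one has $\tilde n(t)=(x,-y,-z)(T-t)$. If $R<\pi/2$, this gives $d=2R$, with $\phi$ and $\lambda-R$ odd about $\ell$ and $\kappa$ even.

The same frame results if $\tilde n$ is replaced by the solution that equals $(1,0,0)$ at $t=\ell$. This defines the frame for all $0<R<\pi$, and Eqs. (8) and (9) hold on $[0,\ell]$ with $R$ in place of $d$. Moreover,

$$(a,\phi)=\sin r\,(\cos\Theta,\sin\Theta),\qquad\Theta(t)=\int_t^\ell\frac{\sin\chi}{\sin r},\qquad\kappa(\ell)=\cos\chi(\ell). \tag{11}$$

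Linearizing Eq. (10), with $\vartheta=\Theta(t_1)-\Theta(t_2)$, we find

$$\frac{\delta r(t_2)}{\delta m(t_1)}=h\sin r(t_1)\sin\vartheta,\qquad\frac{\delta\chi(t_2)}{\delta m(t_1)}=-h\frac{\sin r(t_1)}{\sin r(t_2)}\cos\vartheta. \tag{12}$$

Finally, we use Goh's transformation [11]. Write Eq. (1) as $\vec n'=(Z+hmX)\vec n$, and let $U=\int_0^tu$. The solution for $m+u$ is $e^{hUX}\hat n$, where $\hat n'=(hmX+e^{-hUX}Ze^{hUX})\hat n$. The prefactor $e^{hUX}$ does not change $x$. The Dyson series and Hölder's inequality therefore give, away from coordinate singularities,

$$|\partial^kR[u_1,\dots,u_k]|\le C\prod_i[u_i]_{p_i}\quad\Big(\sum_i\frac1{p_i}\le1\Big),\qquad|\partial^k\chi(t)[u_1,\dots,u_k]|\le C\prod_i[u_i]_\infty. \tag{13}$$

The first bound also holds for $d$, if the norms include a unit point mass at $t=T$.

### B. The limit of many steps

Let $\sigma_i$ be the value that spin $i$ would take if it were picked. The processes $s_i(\tau)-s_i(0)-\int_0^\tau(\sigma_i-s_i)$ are orthogonal martingales. When averaged against a bounded function of $t$, both they and the initial condition are $O(N^{-1/2})$. The fields $\sigma_i(\tau)$ are bounded, so weak subsequential limits exist and satisfy $\dot m=\sigma-m$.

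A flip changes $I$ by $-2s_i\delta\,[\delta I/\delta m(t_i)+O(\delta)]$, and the gradient is weakly continuous, uniformly in $t$. Every limit therefore solves Eq. (3). This argument, which follows Refs. [5,6], applies to any finite-dimensional quantum system.

Along any solution, $I$ is nonincreasing and $e^\tau(1\pm m)$ is nondecreasing. In particular, $|m|\le1-e^{-\tau}$.

### C. Local uniqueness

Let $E$ be a functional whose gradient is a fixed negative multiple of $\phi$. For two solutions $m_1,m_2$, put $u=m_1-m_2$. Let $\bar H$ be the average of $\partial^2E$ over the segment joining them, and let $Q=\bar H[u,u]$. Because $(\phi_1-\phi_2)(\sigma_1-\sigma_2)\ge0$, we have $\bar H[u,\sigma_1-\sigma_2]\le0$. Hence

$$\dot Q\le-2Q+\dot{\bar H}[u,u]. \tag{14}$$

This is the usual monotonicity argument [12], with the Hessian as the metric.

Call a symmetric protocol *regular* if $a>0$ on $[0,\ell]$ and $\kappa>0$ on $[t_0,\ell]$, where $t_0$ is the first zero of $\phi$. Suppose also that $R<\pi/2$. Then $\kappa>0$ and $0<\lambda<d$ on a closed interval $\mathcal I\subset[0,T]$ that is a neighborhood of all zeros of $\phi$.

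Two solutions issuing from such a protocol agree outside $\mathcal I$ for a short time. On perturbations supported in $\mathcal I$, Eq. (9) is coercive. With $E=-d$, Eqs. (13) and (14) give $Q\ge c[u]_2^2$ and $\dot Q\le CQ$, so the two solutions coincide. The mirror image of a solution is a solution, so a unique solution stays symmetric.

It remains to show that the flow stays regular. For this we use the nondecreasing function

$$\mathcal D(t)=t+\alpha-r(t)=\int_0^t(1-\cos\chi).$$

**Lemma 4** (App. A). Let $|m|\le1$ and $\ell>t_c$. Then $\mathcal D(\ell)\ge0.148$. If $\mathcal D(\ell)\le0.3$ and $R\le1.6$, then $m$ is regular. If, in addition, $m\phi=|\phi|$ almost everywhere, then $m=m_*$.

### D. The first stage of the descent

Consider the profile $m=1-e^{-\tau}$, constant on $[0,\ell]$, while $g=hm\le1/2$ and $x(\ell)>0$. By Eq. (2), $0<\chi<\pi/2$ on $(0,\ell]$. As shown at the start of App. A, $a>0$ whenever $\ell<R\le\pi/2$. In that case $\phi>0$ on $[0,\ell)$ by Eq. (11), and $R$ increases with $g$. Since $R>\ell$ at $g=0$, these properties persist. The constant profile is thus regular and solves Eq. (3).

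The condition $x(\ell)=0$ is the relation between $T$ and $g$ in Eq. (5). Differentiation shows that $dT/dg<0$ on $[0,1/2]$, with $T(0)=\pi$ and $T(1/2)=T_1$. For $T\ge T_1$ the descent therefore ends in this stage, which yields Eq. (5).

For $T<T_1$ the flow reaches $g=1/2$. At that moment

$$\mathcal D(\ell)\le\mathcal D(T_1/2)=\pi/\sqrt5+\alpha-\pi/2<0.298 .$$

Afterwards $\mathcal D(\ell)$ decreases, so Lemma 4 gives regularity and uniqueness up to $\tau_*$.

If $\tau_*=\infty$, then $\dot R=h\int(|\phi|-m\phi)$ is integrable. Lemma 4 then makes $m_*$ a weak limit point. This requires $R[m_*]\le\pi/2$, that is, $T\le T_{\rm QSL}$.

Conversely, for $\ell\le1.28$ every protocol has $R\le1.6$, and Lemma 4 shows that $m_*$ is the unique maximizer of $R$. Since $|m|<1$, we have $\tau_*=\infty$ for $T\le T_{\rm QSL}$.

Weak convergence does not exclude site-to-site oscillations of $\mathbb Es_i$. We rule these out in App. B, which completes the proof of Theorem 1.

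## IV. Critical behavior at the quantum speed limit

We now work on $[0,\ell]$ with $\tau\le\tau_*$. All estimates are uniform for $\ell$ in compact subsets of $(t_c,1.28]$, an interval that contains $T_{\rm QSL}/2$. The symbol $o(1)$ refers to large $\tau$.

### A. Relaxation toward the optimal protocol

Define

$$f=\frac2{h^2}\big(R[m_*]-R\big),\qquad G=\frac2h\int(|\phi|-m\phi),\qquad K=\partial^2f[\dot m,\dot m].$$

On the compact set $\mathcal D(\ell)\le0.3$, the functionals $f$ and $G$ are weakly continuous and vanish only at $m_*$. Since $\dot f=-G$, we have $m\to m_*$ weakly.

For $m_*$, $\kappa=[1+5\cos\sqrt6(t_c-t)]/6>0$ on $[0,t_c]$, and $\kappa=1$ afterwards. Thus $\partial^2f[u,u]\asymp[u]_2^2$ near $m_*$. Also $0\le\Theta<\pi/2$ for $m_*$. Equation (12) then gives a comparison principle for bounded protocols $m\le1$ near $m_*$:

$$\chi>0\text{ on }[0,t_c),\quad\text{and}\quad r(t_c)\text{ is nondecreasing in }m. \tag{15}$$

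The evolution of $G$ and $K$ obeys

$$\dot G=-G-K,\qquad\dot K\le-2K+\partial^3f[\dot m,\dot m,\dot m]. \tag{16}$$

The first relation is direct differentiation. The second holds in the sense of distributions. To obtain it, apply Eq. (14) to $m(\tau+\eta)$ and $m(\tau)$, divide by $\eta^2$, and let $\eta\to0$. Statements involving $\sigma$ or $K$ are meant for almost every $\tau$.

Bounded functions satisfy $[u]_\infty^3\le C[u]_2^2$, so $\dot K\le-2K+CK^{4/3}$. By the first relation in Eq. (16), $K$ is small somewhere in every late unit interval. Hence $K\le Ce^{-2\tau}$. Applying Eq. (14) to $m$ and $m_*$ gives $\dot Q\le(-2+Ce^{-2\tau/3})Q$. We conclude that

$$[m-m_*]_2+[\sigma-m_*]_2\le Ce^{-\tau}. \tag{17}$$

It follows that $f\le Ce^{-\tau}$. Convexity and $1-m\ge e^{-\tau}$ give $f\ge ce^{-\tau}$. The descent stops at $f=\Delta T/h^2$, so

$$e^{-\tau_*}\asymp\Delta T. \tag{18}$$

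### B. The boundary layer at the junction

The gradient at $m_*$ vanishes quadratically at $t_c$, so spins of the wrong sign near this point cost little infidelity. A fractional exponent would arise if too many of them accumulated there. We count them with

$$\mu=\int_0^{t_c}\gamma\,(1-m)\,dt,\qquad\gamma(t)=\frac{a(t)}{a(t_c)}\bigg|_{m_*},\qquad M=e^\tau\mu .$$

By Eq. (11), $c\le\gamma<1$ on $[0,t_c)$. By Eq. (12), $\chi(t_c)=h\mu+O(\mu^2)$. The quantity $M$ is nondecreasing, and it is constant while $\sigma=1$ on $[0,t_c)$. Our goal is to bound it.

Introduce

$$A=\frac2{h^2}\int_{t_c}^\ell(1-\cos\chi)=f+\frac2{h^2}\Big(r(t_c)-r(t_c)\big|_{m_*}\Big),\qquad B=\int_{t_c}^\ell|\varphi|,\qquad\varphi=\frac\phi h. \tag{19}$$

Since $\chi$ is Lipschitz, $|\chi|\le CA^{1/3}$ on $[t_c,\ell]$. By Eq. (10), $\mu$ and $[m-m_*]_\infty$ are also $O(A^{1/3})$.

We split $\dot A=\partial A[\sigma-m_*]-\partial A[m-m_*]$. The second expression for $A$, together with Eq. (15), gives $\partial A[\sigma-m_*]\le-2B$. Equality holds if $\sigma=1$ on $[0,t_c)$.

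On $[t_c,\ell]$, Eq. (13) gives $\partial\chi[m-m_*]=\chi+O(A^{2/3})$. Hence $\partial A[m-m_*]=2A+O(A^{7/6})$, and

$$\dot A\le-(2-o(1))A-2B. \tag{20}$$

On the same interval, Eq. (11) gives $|\Theta|+|\phi|\le C\sqrt A$ and $\phi'=-\chi+O(|\phi|+|\chi|^3)$. Therefore

$$|\varphi''|\le1+o(1),\qquad\varphi'(t_c)=-\mu+O(\sqrt A),\qquad\int_{t_c}^\ell\varphi'^2=A+o(A+B). \tag{21}$$

**Lemma 5** (App. C). Let $|\varphi''|\le1$ on $[0,\Lambda]$ and $\varphi(\Lambda)=0$. Then

$$\int\varphi'^2\le\tfrac53\int|\varphi|+\tfrac5{24}|\varphi'(0)|^3+\tfrac49v_\Lambda^3,$$

where $v_\Lambda=|\varphi'(\Lambda)|$ if $\varphi$ is monotone, and $v_\Lambda=0$ otherwise. If $\varphi(0)\varphi'(0)\ge0$, then $\int\varphi'^2\le\int|\varphi|$.

We apply the lemma on $[t_c,\ell]$. In the monotone case $B\ge cv_\Lambda^2$, so the last term is $o(B)$. Thus $A\le(1+o(1))(\frac53B+\frac5{24}\mu^3)$. Combining this with Eq. (20) and $\dot\mu\ge-\mu$, we find

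$$\frac{d}{d\tau}\frac A{\mu^3}\le-\Big(\frac15-o(1)\Big)\frac A{\mu^3}+\frac14+o(1),\qquad\text{so}\qquad A\le\Big(\frac54+o(1)\Big)\mu^3. \tag{22}$$

### C. The switching point cannot cross the junction

**Lemma 6.** There are $M_0,\epsilon_0>0$ such that $\phi(t_c)\notin[0,\epsilon_0\mu^2]$ for almost every $\tau$ with $M\ge M_0$.

The idea is that a crossing requires a large velocity. By Eq. (16) the earlier velocity was then large too, and the earlier state would violate Eq. (22).

*Proof.* Suppose not. Then there is a sequence of pairs $(\ell,\tau)$, outside the exceptional null sets, with $M\to\infty$ and $0\le\phi(t_c)=o(\mu^2)$. Necessarily $\tau\to\infty$. By Eqs. (11) and (15), $\sigma=1$ on $[0,t_c)$, so $f(\sigma)=A(\sigma)$. At the time $\tau$, set

$$\Sigma=A(\sigma)+\mu^3,\qquad\hat m=\tfrac52m-\tfrac32\sigma,\qquad m_-=m\big(\tau-\log\tfrac52\big).$$

*Step 1: extrapolation to the past.* The quantity $F=f-G+K/2$ is the second-order Taylor polynomial of $f$ at $m$, evaluated at $\sigma$. By Eqs. (13) and (16),

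$$\dot F\le C[\dot m]_3^3,\qquad|F-f(\sigma)|\le C[\dot m]_3^3 .$$

Let $\tilde\tau\in[\tau-\log\frac52,\tau]$. At that time $f(\sigma)\ge c[\sigma-m_*]_2^2$, so $[\sigma-m_*]_3^3=o(f(\sigma))$. Equations (17) and (22) give $[m-m_*]_3^3\le C\mu e^{-2\tau}=C\mu^3/M^2$, where $\mu$ and $M$ keep their values at $\tau$.

Hence $[\dot m]_3^3=o(F+\mu^3)$ throughout this window, and Grönwall's inequality gives $F(\tilde\tau)\ge F(\tau)-o(\Sigma)$.

With $\theta=e^{\tilde\tau-\tau}$, Eq. (16) gives $\partial_\theta^2(\theta^2f)=2F$. Taylor's formula between $\theta=1$ and $\theta=2/5$ yields

$$f(m_-)\ge f+\tfrac32G+\tfrac98K-o(\Sigma)=f(\hat m)-o(\Sigma).$$

On $[0,t_c)$ we have $1-\hat m=\frac52(1-m)\ge1-m_-\ge0$. Equations (15) and (19) therefore give $A(\hat m)\le A(m_-)+o(\Sigma)$. Applying Eq. (22) to $m_-$, we obtain

$$A(\hat m)\le\tfrac54\big(\tfrac52\big)^3\mu^3+o(\Sigma)\le19.54\,\mu^3+o(\Sigma). \tag{23}$$

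*Step 2: a lower bound.* On $[t_c,\ell]$, the angle $\chi$ is linear in the deviation from $m_*$, up to $O(\Sigma^{2/3})$, for each of $m$, $\sigma$ and $\hat m$. We expand the square and use $\partial A[\sigma-m_*]=-2B$ to find

$$A(\hat m)=\tfrac{25}4A+\tfrac{15}2B+\tfrac94A(\sigma)+o(\Sigma).$$

By Eq. (21), $\varphi$ is negative on an interval that starts at $t_c+o(\mu)$. Let $\nu\mu$ be the smaller of its length and $3\mu$. The following bounds hold up to factors $1+o(1)$.

- Since $\varphi(t_c+t)\le-\mu t+t^2/2$, we have $\nu\ge2$ and $B\ge\frac23\mu^3$.
- On this interval $\sigma=-1$. For the protocol $\sigma$, the function $\chi/h$ thus rises from $0$ to $\nu\mu$, and its slope is everywhere at most one in modulus. Hence $A(\sigma)\ge\frac23\nu^3\mu^3$.
- The first stretch of length $\mu$ contributes at least $\mu^3/3$ to $A$ and brings $\varphi$ down to $-\mu^2/2$ or lower. If $\nu<3$, the return to zero contributes at least $\mu^3/[4(\nu-1)]$, by the Cauchy–Schwarz inequality.

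For $\nu=3$ the second bound already contradicts Eq. (23). Otherwise the coefficient of $\mu^3$ is at least

$$\frac{25}{12}+\frac{25}{16(\nu-1)}+5+\frac32\nu^3 .$$

This is increasing for $\nu\ge2$ and exceeds $20.6$ at $\nu=2$, which again contradicts Eq. (23). ∎

Take $M_0$ large. Once $M$ reaches $M_0$, the continuous function $\phi(t_c)/\mu^2$ avoids $(0,\epsilon_0)$. If it stays positive, $M$ is constant from then on.

If it stays nonpositive, the last part of Lemma 5 gives $A\le(1+o(1))B$, and Eq. (20) gives $\dot A\le-3A$. Then $M^3\le Ce^{3\tau}A\le CM_0^3$. In either case,

$$\mu\le Ce^{-\tau}. \tag{24}$$

### D. Evaluating $q_{\rm SD}(T)$

Let $Y=t_c-\int_0^\ell m^2$, so that the order parameter at time $\tau$ is $1-T_c/T+Y/\ell$. Equation (24) gives $Y\le2\int_0^{t_c}(1-m)\le Ce^{-\tau}$.

For the lower bound we use $\dot Y=-2Y+2(t_c-\int m\sigma)$ and a form of Kato's inequality [13]. The angle $\psi$ has the sign of $\phi'$. Therefore $\int\sigma\psi'\le0$ between consecutive zeros of $\phi$, and the interval before the first zero contributes at most $-\psi(0)$. On the zero set itself, $\psi'=0$ almost everywhere. Using Eq. (7) twice,

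$$h\int_0^\ell m\sigma\le-\psi(0)+\int_0^\ell|\phi|\lambda'=h\int_0^{t_c}m-\psi(t_c)+O(\sqrt A).$$

Here we used $\Theta\ge\Theta(t_c)\ge-C\sqrt A$ on $[0,t_c]$. Since $-\psi(t_c)=h\mu+O(\sqrt A)$, for large $\tau$ we have

$$t_c-\int_0^\ell m\sigma\ge\int_0^{t_c}(1-\gamma)(1-m)-O(e^{-3\tau/2})\ge ce^{-\tau}.$$

Thus $Y\asymp e^{-\tau}$. Letting $\tau\to\infty$ proves Theorem 2(a). Setting $\tau=\tau_*$ and using Eq. (18) proves Theorem 2(b).

## V. A further transition beyond the quantum speed limit

### A. Non-analyticity at $T_1$

Take $T$ slightly below $T_1$. The analytic continuation of Eq. (5) corresponds to stopping the constant profile $\bar m=1-e^{-\tau}$ at the time $\bar\tau$ when $x(\ell)=0$. There $g>1/2$, so $z(\ell)<0$ and $\phi<0$ just before $\ell$.

The true flow must therefore leave $\bar m$. Hence $u=\bar m-m\ge0$ is not identically zero at $\tau_*$. As $T\uparrow T_1$, the time spent beyond $g=1/2$ tends to zero. So $\sup u\to0$, and the support of $u$ shrinks to the point $\ell$, where $\phi$ vanishes.

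It follows that $R[\bar m]-R[m]=o(\int u)$ at $\tau_*$, and thus $\tau_*-\bar\tau=o(\int u)$. Consequently,

$$\int_0^\ell m(\tau_*)^2=\ell\,\bar m(\bar\tau)^2-\big(h^{-1}+o(1)\big)\int u .$$

Just below $T_1$, $q_{\rm SD}$ therefore lies strictly above the continuation of Eq. (5). This completes Theorem 2(c). Part (d) is proved in App. D.

### B. Comparison with the flat measure

Let $S[m]$ be the time average of the binary entropy of $(1+m)/2$. This functional is weakly upper semicontinuous. By Mogulskii's theorem [14], the exponential growth rate of the number of bang-bang protocols is at least $\sup S$ in a weakly open set, and at most $\sup S$ in a weakly closed set.

For $T_1\le T<\pi$, the output of SD converges weakly to $m(\tau_*)$ (App. D). At this profile the gradient of $S$ is proportional to $\operatorname{artanh}m$, which jumps at $T/2$. The two constraints expressing $\vec n(T)=\vec n_*$ have continuous, linearly independent gradients.

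By the Lagrange multiplier rule, there is a profile $\tilde m$ with $I[\tilde m]=0$ and $S[\tilde m]>S[m(\tau_*)]$. Comparing the open set $\{I<\varepsilon\}$ with a small neighborhood of $m(\tau_*)$ proves Corollary 3.

## VI. Conclusion

### A. Summary of the main results

For the single-qubit problem with $T_c<T<\pi$, SD follows a unique deterministic flow as $N\to\infty$, until the infidelity vanishes. Its order parameter has a kink with exponent $1$ at the quantum speed limit and a further non-analytic point at $2\pi/\sqrt5$. On $[2\pi/\sqrt5,\pi)$ it is given by Eq. (5).

### B. Physical significance

After $\tau$ sweeps, a fraction $e^{-\tau}$ of the spins has never been picked, and the descent ends when this fraction is of order $\Delta T$. Equation (24) shows that the junction adds at most a comparable number of defects. The measured exponent thus reflects the memory of the random start, and SD data cannot in general be used to test a flat-measure theory.

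The location of $T_1$ is also set by the dynamics. At this duration the descent ends just as a new switching point is about to appear. We do not claim that the optimal level set changes there.

The fitted value $0.7$ may come from the curvature of $q_{\rm SD}$. Its mean slope between $T_{\rm QSL}$ and $T_1$ is about $1.1$, while its slope just above $T_1$ is about $0.5$. We have not tested this explanation numerically.

### C. Outlook

Equation (4) fixes the exponent, but does not show that the slope at $T_{\rm QSL}^+$ exists. The limits $N\to\infty$ and $\tau\to\infty$ have been exchanged only in the ranges of Theorem 2(d). The boundary-layer argument is local, so we expect it to extend to other bang-singular junctions. For two qubits, one must first understand how the flow selects a branch when the control symmetry breaks.

## Appendix A: Regularity along the descent

We prove Lemma 4. The spherical distance from $\vec e(t)$ to $(1,0,0)$ is $r(t)$. Let $\tilde r(t)\le\ell-t$ be its distance to $\vec e(\ell)=(\cos R,\sin R,0)$.

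*Positivity of $a$.* If $a(t)=0$, then $\cos\tilde r=x\cos R$, so $\ell\ge\min(R,\pi-R)$. This is impossible if $\ell<R\le\pi/2$. It is also impossible if $\mathcal D(\ell)\le0.3$ and $R\le1.6$, since then $\ell\le R-0.16$. As $a(\ell)>0$, we have $a>0$ throughout.

*The initial deficit.* Let $t_1<t_2\le1/\sqrt6<\alpha$. If $|\vartheta|=\pi/2$ in Eq. (12), then $t_2-t_1\ge r(t_1)\ge\alpha-t_1$, which is false. Thus $\chi(t_2)$ decreases with $m$. It lies in $(0,\pi)$ for $m\equiv\pm1$, and hence for every $m$. It follows that $r(t_2)$ increases with $m$. Evaluating Eq. (2) at $g=\sqrt5$ gives, for every protocol,

$$\mathcal D(1/4)\ge0.134,\qquad\mathcal D(1/\sqrt6)\ge0.148 .$$

From now on, assume $\mathcal D(\ell)\le0.3$ and $R\le1.6$.

*Positivity of $\kappa(\ell)$.* We have $r\le R+\mathcal D(\ell)/2\le1.75$, so Eq. (10) gives $(\cos\chi)'\ge-2.5$. If $\cos\chi(\ell)\le0$, then

$$\mathcal D(\ell)\ge0.134+\int_0^{0.238}(1-2.5t)\,dt>0.3,$$

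a contradiction.

*A bound on $\phi$.* We have $\cos r=\rho\cos\lambda$ and $\cos\tilde r=\rho\cos(R-\lambda)$, so $|r-\tilde r|\le|2\lambda-R|$. Adding the two cosines gives $\cos\frac{r+\tilde r}2\le\rho\cos\frac R2$.

Suppose $|\phi(t)|\ge1/\sqrt6$ at some $t\ge t_0$. Then $t\ge1/\sqrt6$, because $|\phi'|\le1$, and

$$\mathcal D(\ell)\ge\mathcal D(t)+r+\tilde r-R\ge0.148+2\arccos\Big(\sqrt{5/6}\,\cos\frac R2\Big)-R .$$

The right side decreases with $R$ and exceeds $0.31$ at $R=1.6$. Thus $|\phi|<1/\sqrt6$ on $[t_0,\ell]$.

*Positivity of $\kappa$.* Suppose $\kappa(t)=0$ for some $t\in[t_0,\ell)$. Move in the direction of increasing $|\phi|$, forward if $\phi(t)=0$, until $\phi'=0$. This happens inside $[t_0,\ell]$. Since $|\kappa'|\le h|\phi'|$, at that point $1=\phi^2+\kappa^2\le6\phi^2$, a contradiction. Hence $m$ is regular.

*Stationary protocols.* Let $m\phi=|\phi|$. At a positive maximum of $|\phi|$ in $[t_0,\ell]$, Eq. (6) would give $|\phi|''=h\sqrt{1-\phi^2}-|\phi|>0$. So $\phi=m=0$ on $[t_0,\ell]$, and $m$ is a constant $\pm1$ before $t_0$.

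By Eq. (2), $z>0$ always for $m\equiv-1$, and $z<0$ on $(t_c,\ell]$ for $m\equiv1$. If $t_0=\ell$, then $\phi$ near $\ell$ has the sign of $z(\ell)$, which is opposite to that of $m$. Hence $t_0<\ell$ and $z(t_0)=0$, which forces $m=m_*$. ∎

## Appendix B: Site-resolved averages

Fix $\tau_f<\tau_*$, and let $\langle u,v\rangle=T^{-1}\int_0^Tuv$. By weak lower semicontinuity, it suffices to prove $\limsup\|\mathbb Es\|^2\le\|m\|^2$ at $\tau_f$.

A subscript $N$ marks quantities computed from $s$. Limits are taken in probability at fixed $\tau$, and then integrated by bounded convergence. Let $\mathcal Z=\{\phi=0\}\subset\mathcal I$. Almost everywhere on $\mathcal Z$ we have $\phi'=\phi''=0$, and hence $\psi=m=0$.

### 1. The drift

When $s_i=\mp1$, the ratio $[d(s_i{=}1)-d(s_i{=}{-1})]/(2h\delta)$ is a smooth function $\Gamma^\pm$ of $\delta$ and of $(\vec n,\tilde n)$ at the start of step $i$. At $\delta=0$ it equals $\phi$. Evaluating both functions at every site gives

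$$\Gamma_i^\pm=\phi_N(t_i)+O(\delta),\qquad\Gamma^\pm_{i+1}-\Gamma^\pm_i=\delta\,\phi_N'(t_i)+O(\delta^2). \tag{B1}$$

With $\beta^\pm=\mathbb 1\{\pm\Gamma^\pm>0\}$, the drift of $s$ is $b=\beta^+(1-s)-\beta^-(1+s)$. Fix $\epsilon>0$. Call a configuration *rough* if $\beta^+$ or $\beta^-$ changes value at least $\epsilon N$ times.

### 2. Rough configurations rarely move

We claim that

$$\int_0^{\tau_f}\mathbb E\Big[\mathbb 1_{\rm rough}\int_{\mathcal Z}|b|\,dt\Big]d\tau\to0. \tag{B2}$$

In a rough configuration, at least $\epsilon N/3$ changes are followed by an opposite change within $2/\epsilon$ sites. At those sites Eq. (B1) gives $|\phi_N'|\le C\delta/\epsilon$, and then $|\Gamma^\pm|\le C\delta^2/\epsilon$ for the relevant sign. Call the set of $t$ where this last bound holds the *pinned set*. Its part outside $\mathcal Z$ has vanishing measure.

Consider a window $[\tau,\tau+j/N]$ with $j$ fixed, and freeze $\mathcal Z$ at time $\tau$. Represent the attempted flips by independent uniform points $t_1,t_2,\dots\in[0,T]$. An accepted flip at $t_i$ shifts $\Gamma^\pm(t)$ by $2\delta J(t,t_i)/h+o(\delta)$, up to sign. For $t<t'$ in $\mathcal Z$,

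$$J(t,t')=h^2\sin\lambda(t)\,\sin[d-\lambda(t')]/\sin d,$$

and $\lambda$ is strictly increasing. Thus $J(t,\cdot)$ is finite-to-one on $\mathcal Z$ for each $t\in\mathcal Z$.

Almost surely, for almost every $t\in\mathcal Z$, no signed sum of terms $J(t,t_i)$ that involves some $t_i\in\mathcal Z$ vanishes. Two configurations separated by a flip in $\mathcal Z$ therefore have asymptotically disjoint pinned sets, for each of the two signs.

The expected number of flips in $\mathcal Z$ made from rough configurations during the window is thus at most $C/\epsilon+o(1)$. Integrate over $\tau$, using the $L^1$ continuity of $\mathbb 1_{\mathcal Z}$ under translations in $\tau$. This bounds the limit superior in Eq. (B2) by $C/(j\epsilon)$, and $j$ is arbitrary.

### 3. A block estimate

Divide the sites into blocks of fixed length $k$. In each block, let $P$ project orthogonally onto the span of the constant vector and the vector $\mathbb Es(\tau_f)$. Then $\|\mathbb Es\|^2\le\mathbb E\|Ps\|^2$ at $\tau_f$, and $Ps\to m$ weakly. Since $P$ has rank at most two per block, $\mathbb E\|Ps\|^2=O(1/k)$ initially, and

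$$\frac d{d\tau}\mathbb E\|Ps\|^2=2\,\mathbb E\langle Ps,b\rangle+O(1/k).$$

On a block where $\beta^\pm$ are constant,

$$\int b\,Ps=\int(\beta^+-\beta^-)s-\int(\beta^++\beta^-)(Ps)^2. \tag{B3}$$

Outside $\mathcal Z$, $\beta^\pm\to\mathbb 1\{\pm\phi>0\}$ locally uniformly. For rough configurations, Eqs. (B2) and (B3) therefore bound $\langle Ps,b\rangle$ by $\langle m,\sigma-m\rangle$, up to an error whose integrated expectation vanishes.

For the remaining configurations, Eq. (B3) applies on all but a fraction $2k\epsilon$ of the blocks. The lower limit of its last integral, summed over blocks, is at least $\int m^2-O(k\epsilon)$.

For the first integral on the right we use Eq. (7) on $\mathcal I$. Take a continuous cutoff $0\le W\le1$, supported in $[-\eta,\eta]$ and equal to one near zero. By Eq. (B1), each maximal run of $\beta^+=1$ starts with $\psi_N\ge-C\delta$ and ends with $\psi_N\le C\delta$, except at the ends of $\mathcal I$. There are $O(\epsilon N)$ runs, so

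$$\int_{\mathcal I}\beta^+W(\psi_N)\psi_N'\le C(\epsilon+\eta).$$

The factors $\beta^+[1-W(\psi_N)]$ and $\beta^+\phi_N\lambda_N'$ converge almost everywhere, including on $\mathcal Z$, while $\psi_N'$ converges weakly. Let $N\to\infty$ and then $\eta\to0$, using $\psi'=0$ almost everywhere on $\{\psi=0\}$. This gives $\limsup\int\beta^+s\le\int_{\phi>0}m+C\epsilon$. The term $-\beta^-s$ is treated in the same way.

Altogether, $\limsup\mathbb E\|Ps\|^2\le\|m\|^2+C(k\epsilon+1/k)$ at $\tau_f$. Sending $\epsilon\to0$ and then $k\to\infty$ completes the proof. ∎

## Appendix C: The boundary-layer inequality

We prove Lemma 5. If $\varphi\varphi'(t_1)\ge0$, integration by parts gives $\int_{t_1}^\Lambda\varphi'^2\le\int_{t_1}^\Lambda|\varphi|$. This settles the case $\varphi\varphi'(0)\ge0$.

Otherwise, rescale so that $\varphi(0)>0$ and $\varphi'(0)=-1$. Let $t_1$ be the first zero of $\varphi\varphi'$, and put $v=|\varphi'(t_1)|$. If $t_1<\Lambda$, then $\int_{t_1}^\Lambda|\varphi|\ge\frac23v^3$. The interval $[t_1,\Lambda]$ thus contributes at most $-\frac49v^3$ to $\int(\varphi'^2-\frac53|\varphi|)$. If $t_1=\Lambda$, the same gain is supplied by the term $\frac49v_\Lambda^3$.

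On $[0,t_1]$, use the height $\eta=\varphi-\varphi(t_1)\in[0,\eta_0]$ as the variable. The contribution is at most $\int(|\varphi'|-\frac53\eta/|\varphi'|)\,d\eta$, which increases with $|\varphi'|$. Moreover,

$$\varphi'^2\le\min\{v^2+2\eta,\ 1+2(\eta_0-\eta)\}.$$

The two bounds meet at a speed $p\ge\max(1,v)$. Inserting them and adding $-\frac49v^3$ gives

$$-p^3+\tfrac53p^2-\tfrac{11}{18}+\tfrac53\big(p-\tfrac12\big)v^2-\tfrac43v^3 .$$

With $k=p-\frac12$, the maximum over $v\ge0$ is attained at $v=5k/6$ and equals

$$-\tfrac{199}{324}k^3+\tfrac16k^2+\tfrac{11}{12}k-\tfrac{23}{72}.$$

For $k>0$ this cubic peaks at $k\simeq0.802$, where its value is below $0.207<5/24$. ∎

## Appendix D: The last flips

We prove Theorem 2(d). In the stated ranges, the profile $m=m(\tau_*)$ satisfies

$$m\ge0\text{ near }t=0,\qquad\cos\chi>0\text{ on }(0,\ell],\qquad|\chi(\ell)|<\frac\pi4,\qquad0<\Theta(0)<\frac\pi2. \tag{D1}$$

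For $T\ge T_1$ this follows from Eq. (2) and Sec. III D. Slightly below $T_1$ it follows by continuity. Near $T_{\rm QSL}$ it holds because $m$ is weakly close to $m_*$, and $\sigma=1$ near $t=0$ at all late times.

Let $w(t)=\sin r\,(\cos\Theta,\sin\Theta)$ on $[0,T]$. By Eq. (D1) and symmetry, $w(0)$ and $w(T)$ are linearly independent.

Let $\xi\in\mathbb R^2$ be the component of $\tilde n(0)$ orthogonal to $\vec n(0)$, divided by $2h\delta$. Near $m$, a flip is accepted exactly when it lowers $|\xi|$. In suitable axes, a flip at $t$ changes $\xi$ by $\pm w(t)$, with the sign fixed by the direction of the flip. The error is uniformly small for large $N$ in a small weak neighborhood of $m$. Define the compact set

$$\mathcal V=\{\xi:\ |\xi\cdot w(t')|\le|w(t')|^2/2\ \text{ for all }t'\}.$$

*Flips within $\mathcal V$.* Suppose that $\xi$ and $\xi-w(t)$ both lie in $\mathcal V$. Adding their inequalities gives $w(t)\cdot w(t')\le|w(t')|^2$ for all $t'$, with equality at $t'=t$.

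For interior $t$ this forces $|w|'(t)=0$, so $t=\ell$. There the inequality reads $\cos\Theta\le\sin r$, which fails near $\ell$ because $|\chi(\ell)|<\pi/4$. Hence $t\in\{0,T\}$, where $w\cdot w'=0$. Both of the added inequalities are then tight to first order at $t'=t$. This gives $\xi=w(t)/2$, so $|\xi|=\frac12\sin\alpha$.

*Descent to the threshold.* Fix $\epsilon>0$. By compactness, every flip made near $m$ from $|\xi|\ge\frac12\sin\alpha+\epsilon$ either starts or ends at distance at least $c$ from $\mathcal V$.

From a point at such a distance, flips of one direction lower $|\xi|$ by at least $c'$ throughout an interval of length $c'$. Since $|m|\le1-e^{-\tau_*}$, a positive fraction of all spins offers such a flip, provided the neighborhood is small. The next accepted flip is uniform among the acceptable ones. It therefore lowers $|\xi|$ by $c'$ with probability bounded below.

Starting from $\xi_0$, the expected number of flips before SD terminates, leaves the neighborhood, or passes the threshold is thus at most $C(1+|\xi_0|)$. Start at a time $\tau$ close to $\tau_*$, where $|\xi_0|\le CN(\tau_*-\tau)$. With probability arbitrarily close to one, this stage flips an arbitrarily small fraction of the spins, and so does not leave the neighborhood.

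*Below the threshold.* From now on, accepted flips require $\sin r_N(t)\le\sin\alpha+3\epsilon$. Take $\epsilon=\eta^2/10$ with $\eta$ small. We show by induction that all further flips lie in $[0,\eta]\cup[T-\eta,T]$.

Suppose this holds so far, and let $D_0,D_T$ be the net changes of $\int s$ in the two zones. The endpoint has moved by $O(\delta)$, so $D_0w(0)+D_Tw(T)=O(\eta^2)$. Hence $D_0,D_T=O(\eta^2)$, and the trajectory on $[\eta,T-\eta]$ has moved by $O(\eta^2)$. By Eq. (D1), $\cos\chi\ge c\eta$ there, so $r_N$ is still increasing on that interval.

Furthermore, $\int_0^\eta s\ge-O(\eta^2)$, and Eq. (10) gives

$$r_N(\eta)-\alpha=\int_0^\eta(\eta-t)(2+hs)\,dt+O(\eta^3)\ge\Big(1-\frac h4\Big)\eta^2-O(\eta^3).$$

The mirror estimate holds at $T-\eta$. Therefore $\sin r_N>\sin\alpha+3\epsilon$ on $[\eta,T-\eta]$, which closes the induction.

The terminal protocol thus differs from $s(\tau)$ in an arbitrarily small fraction of the sites, with probability arbitrarily close to one. Theorem 1 now gives its weak convergence to $m(\tau_*)$, and $q_N(T,\infty)\to q_{\rm SD}(T)$. ∎
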